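\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm P}}
\newcommand{\li}{{\rm Lip}\,}
\newcommand{\sect}[1]{\begin{center}{\sc #1}\end{center}}
\newcommand{\subs}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\square$\smallskip}

\begin{document}

\begin{center}
{\large\bf RATE-OPTIMAL ESTIMATOR OF THE PARAMETER OF SEMI-LINEAR
AUTOREGRESSION WITHOUT STABILITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small The equation $\xi_k=f(\xi_{k-1})a+\epsilon_k$, with a known
Lipschitz function $f$, an unknown vector $a$ and standard Gaussian
noise, is studied with no contraction or mixing assumption. Least
squares may then accumulate a squared error of order $n$ and be
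inconsistent even under persistent excitation. An explicit estimator
is constructed whose accumulated error is almost surely $O(n/\ln n)$
for every $f$ and $a$. No estimator improves this order once the
Lipschitz constant of the drift may exceed 1, and $n/\ln n$ is the
exact threshold of excitation for consistent estimation. It is also
shown that every uniformly Lipschitz class of drifts of finite
pseudo-dimension can be learned along a single trajectory, however
unstable.}
\end{quote}

\sect{1. Introduction}

\subs{The problem}

Let the observations $\xi_0,\ldots,\xi_n\in\R^d$ obey the equation
\begin{equation}\label{model}
 \xi_k=f(\xi_{k-1})a+\epsilon_k .
\end{equation}
Here $f:\R^d\to\R^{d\times p}$ is a known Lipschitz function,
$a\in\R^p$ is unknown, and the $\epsilon_k$ are independent $N(0,I)$
vectors, independent of $\xi_0$. A matrix parameter, or any known
nonsingular noise covariance, reduces to this form. We argue
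conditionally on $\xi_0$.

The map $F(x)=f(x)a$ is called the drift, and $\li F$ is its
Lipschitz constant. Put $\|b\|_V^2=b^\top Vb$ and
$S_n=\sum_{k<n}f(\xi_k)^\top f(\xi_k)$. The error of an estimate $b$
is measured by
$$
 \|b-a\|_{S_n}^2=\sum_{k=0}^{n-1}|f(\xi_k)b-F(\xi_k)|^2 .
$$
The extreme eigenvalues of $S_n$ are $\lambda_{\min}(n)$ and
$\lambda_{\max}(n)$. {\it Persistent excitation} is the event
$\liminf\lambda_{\min}(n)/n>0$. The letter $K$ denotes constants not
depending on $n$, and {\it eventually} means almost surely for all
large $n$.

For scalar $a$ and martingale noise, Ivanenko [1] found the best
weighted modification of the least squares estimator (LSE). The limit
theorem there needs $F$ to be a contraction. Without that condition
one has the bound of Lai and Wei [2]: the error of the LSE is almost
surely $O(\ln(2+\lambda_{\max}(n)))$. If $\li F>1$, this can be of
order $n$, which is no better than the trivial bound
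$\sum|\epsilon_k|^2$. The failure is real. For a linear system with
an explosive root of geometric multiplicity above one, the LSE is
inconsistent in spite of persistent excitation [3, 4, 5]. Sternby's
consistency theorem [6] needs only $\lambda_{\min}(n)\to\infty$, but
it leaves out a Lebesgue null set of parameters. The results for
nonlinear systems that we know, such as [7, 8], restrict the growth
of the trajectory or its dependence on the past.

Our aim is to find what the Lipschitz condition gives when nothing
else is assumed about $f$ and $a$. The answer is an error of order
$n/\ln n$, which can always be attained (Theorem 1) and in general
cannot be improved (Theorem 2). So persistent excitation suffices for
consistency at every parameter. Section 3 removes linearity in the
parameter, at the price of a slower rate. Our noise is more special
than that of [1]. Section 4 shows that some such restriction is
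unavoidable: the conclusion is false for Gaussian noise of unknown
variance, and it is false in continuous time.

\subs{The estimator}

For a path $x=(x_0,\ldots,x_n)$ and
$\theta=(b,B)\in\R^p\times\R^{p\times p}$ put
$$
 H_\theta(x)=\sum_{k=1}^n\Bigl(\tfrac12|x_k|^2-x_k^\top f(x_{k-1})b
 +\tfrac12{\rm tr}\bigl(f(x_{k-1})^\top f(x_{k-1})B\bigr)\Bigr).
$$
This is affine in $\theta$. At $\theta_0=(a,aa^\top)$ it equals
$H(x)=\frac12\sum|x_k-F(x_{k-1})|^2$, and the density of the
observations is proportional to $e^{-H}$.

Let $\rho=n^{-1/6}$, and draw independent $N(0,I)$ vectors $g_k$,
independent of the data. Let $A$ run over the subsets of
$\{1,\ldots,n\}$ of the form $\{k\}$ or $\{k,k+1\}$. Denote by
$\Delta_A(\theta)$ the increment of $H_\theta(\xi)$ when $\xi_k$ is
replaced by $\xi_k+\rho g_k$ for $k\in A$. The preliminary estimator
$\tilde\theta=(\tilde a,\tilde B)$ is the least-norm minimizer of
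\begin{equation}\label{pilot}
 \sum_A\bigl(\Delta_A(\theta)-2\bigr)^2 .
\end{equation}
Put
$$
 w_k=\rho^{-1}\bigl(f(\xi_k+\rho g_k)-f(\xi_k)\bigr)^\top g_{k+1},
 \quad W=\sum_{k=1}^{n-1}w_kw_k^\top,\quad V=n^{1/4}W+n^{5/6}I .
$$
The final estimator is
\begin{equation}\label{estim}
 \check a_n=(S_n+V)^{-1}\Bigl(\sum_{k=1}^nf(\xi_{k-1})^\top\xi_k
 +n^{1/4}W\tilde a\Bigr).
\end{equation}
It requires two linear systems to be solved, and no bound on $a$ or
$\li F$.

The two stages share the work as follows. The first estimates $a$ in
the directions in which $f$ varies near the trajectory. In the
remaining directions the regressors turn out to be predictable about
$\ln n$ steps ahead, and this is enough for least squares.

The first stage uses known ideas. Conditioning a Markov field on
separating sites is Besag's coding method [9]. Telling the data from
a perturbed copy is conditional noise-contrastive estimation [10],
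and (\ref{pilot}) is a finite-difference form of score matching [11].

\sect{2. The main results}

\subs{Upper bound}

\head{Theorem 1.} {\it For every Lipschitz $f$, every $a$, and every
$\Lambda>1$ with $\li F\le\Lambda$, almost surely
$$
 \limsup_{n\to\infty}\frac{\ln n}{n}\,\|\check a_n-a\|_{S_n}^2
 \le10\,p\ln\Lambda .
$$}

We need three lemmas. A function of a path is {\it local} if it is a
sum of terms each depending on two consecutive coordinates. A family
of subsets of $\{1,\ldots,n\}$ is {\it separated} if elements of
different members differ by at least 2. The first lemma holds for any
drift $F$.

\head{Lemma 1.} {\it Let $A$ run over a separated family. Let $u_A$
be paths vanishing outside $A$ and $s_A$ be independent fair signs,
with $\xi$, $(u_A)$ and $(s_A)$ independent. Put
$y=\xi+\frac12\sum s_Au_A$, ${\cal G}=\sigma(y,(u_A))$ and
$\delta_A(U)=U(y+u_A/2)-U(y-u_A/2)$. Then, for every local $U$,
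$$
 U(\xi+s_Au_A)-U(\xi)=s_A\delta_A(U).
$$
Given ${\cal G}$, the $s_A$ are independent with means
$\tanh(\delta_A(H)/2)$.}

\step{Proof.} No term of $U$ involves two members of the family.
Hence, as a function of the signs,
$$
 U\Bigl(y-\tfrac12\sum s_Au_A\Bigr)
 ={\rm const}-\tfrac12\sum s_A\delta_A(U).
$$
Passing from $\xi$ to $\xi+s_Au_A$ reverses one sign, which gives the
first claim. Given ${\cal G}$, the probability of a sign vector is
proportional to $\exp(-H(y-\frac12\sum s_Au_A))$, and so to
$\prod\exp(s_A\delta_A(H)/2)$. \eop

\head{Lemma 2.} {\it Eventually $\|\tilde a-a\|_W^2\le
Kn^{2/3}\ln^{12}n$.}

\step{Proof.} Write $\Delta_A=\Delta_A(\theta_0)$. The vectors
$(\Delta_A(\theta)-\Delta_A)_A$ form a linear space ${\cal E}$ of
dimension at most $p+p^2$. By (\ref{pilot}), the vector $z$ with
$z_A=\Delta_A(\tilde\theta)-\Delta_A$ is the orthogonal projection on
${\cal E}$ of $r'+r''$, where
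$$
 r'_A=2-2\tanh(\Delta_A/2),\qquad r''_A=2\tanh(\Delta_A/2)-\Delta_A .
$$
Eventually $|\epsilon_k|,|g_k|\le\ln n$ for all $k\le n$. Then
$|\Delta_A|\le K\rho\ln^2n$, since $F$ is Lipschitz. So
$|r''|^2\le\sum\Delta_A^6\le K\ln^{12}n$.

Split the sets $A$ into five separated families, the singletons by
$k\bmod2$ and the pairs by $k\bmod3$. The space ${\cal E}$ lies in
the orthogonal sum of its restrictions to these families. For one
family take auxiliary fair signs $s_A$ and put
$u_A=s_A\rho(g_k1_{k\in A})_k$. Lemma 1 applies, by the symmetry of
the $g_k$.

Multiply the coordinate $A$ by $s_A$. The restriction of ${\cal E}$
becomes ${\cal G}$-measurable, and $r'_A$ becomes
$2(s_A-\E(s_A|{\cal G}))$. By Hoeffding's inequality, each coordinate
of the projection of this vector in a ${\cal G}$-measurable
orthonormal basis exceeds $\ln n$ in modulus with probability at most
$2\exp(-\frac18\ln^2n)$. Thus eventually $|z|^2\le K\ln^{12}n$.

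Only the term $-x_{k+1}^\top f(x_k)b$ of $H_\theta$ contains both
$x_k$ and $x_{k+1}$. Therefore
$$
 z_{\{k,k+1\}}-z_{\{k\}}-z_{\{k+1\}}=-\rho^2w_k^\top(\tilde a-a),
$$
and $\rho^4\|\tilde a-a\|_W^2\le6|z|^2$. \eop

Let $L=\lfloor\ln n/(10\ln\Lambda)\rfloor$, so that $\Lambda^{2L}\le
n^{1/5}$. Let ${\rm F}_t$ be generated by $\epsilon_i,g_i$, $i\le t$.
For $jL\le k<(j+1)L$ put $\bar f_k=\E(f(\xi_k)|{\rm F}_{jL})$, and
denote
$$
 \Gamma_k=(f(\xi_k)-\bar f_k)^\top(f(\xi_k)-\bar f_k),\qquad
 \Gamma=\sum_{k<n}\Gamma_k .
$$

\head{Lemma 3.} {\it Eventually $\Gamma\preceq n^{-1/30}V$.}

\step{Proof.} Fix $D\in\R^p$. With $\epsilon\sim N(0,I)$ put
$$
 h(x)=f(x)D,\quad \bar h(x)=\E h(x+\epsilon),\quad
 v(x)=\E|h(x+\epsilon)-\bar h(x)|^2 .
$$
Since $\nabla\bar h(x)=\E(h(x+\epsilon)-\bar h(x))\epsilon^\top$,
Bessel's inequality bounds the squared Hilbert--Schmidt norm of
$\nabla\bar h(x)$ by $v(x)$.

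Let $t=jL<k<(j+1)L$ and $v_k=\E(v(F(\xi_{k-1}))|{\rm F}_t)$. Given
${\rm F}_t$, the variance of $h(\xi_k)$, summed over coordinates,
equals $v_k$ plus that of $\bar h(F(\xi_{k-1}))$. The vector
$F(\xi_{k-1})$ is a $\Lambda^{k-i}$-Lipschitz function of
$\epsilon_i$. The Gaussian Poincar\'e inequality
${\rm Var}\,\varphi\le\E|\nabla\varphi|^2$ [12, Ch.~3] gives
\begin{equation}\label{poinc}
 \E(D^\top\Gamma_kD|{\rm F}_t)\le
 v_k+v_k\sum_{t<i<k}\Lambda^{2(k-i)}\le Ln^{1/5}v_k .
\end{equation}

Let $g$ be an independent copy of $\epsilon$. By the Hermite
expansion (Gebelein's inequality), the variance of
$\E(h(x+\epsilon)|\epsilon+\rho g)$ is at most $v(x)/(1+\rho^2)$. So
every function of $\epsilon+\rho g$, and $h(x+\epsilon+\rho g)$ in
particular, approximates $h(x+\epsilon)$ with mean squared error at
least $\rho^2v(x)/2$. Averaging first over $g_{k+1}$, we obtain
\begin{equation}\label{gap}
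 \E((w_k^\top D)^2|{\rm F}_t)=
 \rho^{-2}\E(|h(\xi_k+\rho g_k)-h(\xi_k)|^2|{\rm F}_t)\ge v_k/2 .
\end{equation}

Let $N_j$ be the sum of $\Gamma_k-2Ln^{1/5}w_kw_k^\top$ over
$jL<k<(j+1)L$, $k<n$. It is ${\rm F}_{(j+1)L}$-measurable, and
$\E(N_j|{\rm F}_{jL})\preceq0$ by (\ref{poinc}) and (\ref{gap}).

For each fixed $m\ge2$ the $L^m$ norm of $f(\xi_k)-\bar f_k$ is at
most $KL\Lambda^L$, and $|w_k|\le K|g_k||g_{k+1}|$. Hence $N_j$ has
$L^m$ norm at most $n^{1/5+o(1)}$, uniformly in $j$. By Burkholder's
inequality the $L^m$ norm of $\sum_j(N_j-\E(N_j|{\rm F}_{jL}))$ is at
most $n^{7/10+o(1)}$. Taking $m$ large, we see that eventually this
matrix is at most $n^{3/4}I$. As $\Gamma_{jL}=0$, it follows that
$\Gamma\preceq2Ln^{1/5}W+n^{3/4}I\preceq n^{-1/30}V$. \eop

\step{Proof of Theorem 1.} Put $D=\check a_n-a$ and
$\|D\|=\|D\|_{S_n+V}$. By (\ref{estim}),
\begin{align*}
 \|D\|^2={}&\sum_{k<n}\epsilon_{k+1}^\top\bar f_kD
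 +\sum_{k<n}\epsilon_{k+1}^\top(f(\xi_k)-\bar f_k)D\\
 &+n^{1/4}D^\top W(\tilde a-a)-n^{5/6}D^\top a .
\end{align*}
By the Cauchy--Schwarz inequality and Lemmas 2 and 3, the last three
terms are eventually at most
$K(n^{1/2-1/60}+n^{11/24}\ln^6n+n^{5/12})\|D\|$ in total.

The block $(\bar f_kD)_{jL\le k<(j+1)L}$ lies, whatever $D$ is, in an
${\rm F}_{jL}$-measurable space of dimension at most $p$. The
corresponding block $(\epsilon_{k+1})$ is independent of
${\rm F}_{jL}$. Let $\chi^2$ be the sum over the blocks of the
squared projections of the noise on these spaces. Conditionally on
the past, each summand is chi-square with at most $p$ degrees of
freedom. So eventually $\chi^2\le(1+o(1))pn/L$. The first term is at
most
$$
 \chi\,(\|D\|_{S_n}+\|D\|_\Gamma)\le(1+o(1))\chi\|D\| .
$$
Hence $\|D\|^2\le(1+o(1))pn/L$. \eop

\head{Corollary 1.} Almost surely, $\check a_n\to a$ on the event
$\lambda_{\min}(n)\ln n/n\to\infty$. Under persistent excitation,
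$|\check a_n-a|=O((\ln n)^{-1/2})$.

\head{Remark.} Nothing need be lost in the stable case. Replace
$\check a_n$ by the LSE whenever $S_n$ is invertible and
$\ln\lambda_{\max}(n)\le\sqrt n$. By the bound of [2], Theorem 1
remains true. If $\li F\le1$, the trajectory grows at most
polynomially, so the condition on $\lambda_{\max}(n)$ eventually
holds. For noise of constant variance the LSE is the optimal
estimator of [1].

\subs{Lower bound}

If $\li F\le1$, the LSE has error $O(\ln n)$. For any larger
Lipschitz bound the best possible order jumps to $n/\ln n$, even for
a scalar process.

\head{Theorem 2.} {\it Let $d=1$, $p=4$ and $\Lambda>1$. There exist
a Lipschitz $f$ with $f(0)=0$, a point $\xi_0$, a number $c>0$ and a
probability measure $\pi$ on a compact set of parameters satisfying
$\li F\le\Lambda$, with the following property. For every sequence of
possibly randomized estimators $\hat a_n$ and all large $n$,
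\begin{gather}
 \int\pr_a\Bigl\{\|\hat a_n-a\|_{S_n}^2\ge
 \frac{\ln\Lambda}{21}\,\frac{n}{\ln n}\Bigr\}\pi({\rm d}a)\ge c,
 \label{low1}\\
 \int\pr_a\Bigl\{|\hat a_n-a|\ge1,\ \
 \liminf_{j\to\infty}\frac{\ln j}{j}\lambda_{\min}(j)\ge c\Bigr\}
 \pi({\rm d}a)\ge c.\label{low2}
\end{gather}}

\step{Proof.} We first build a regression in which a sign cannot be
determined. We then realize it by equation (\ref{model}), spending
$O(\ln i)$ steps on its $i$th observation.

\step{Step 1. The regression.} Let $m$ be a large integer and
$m_i=m+i$. For $\sigma=\pm1$, $\nu\in\R$ and independent standard
normal $\gamma_i$, define
\begin{equation}\label{reg}
 \mu_1=\nu,\qquad Z_i=\mu_i+\gamma_i,\qquad
 \mu_{i+1}=\sigma\bigl(2\mu_i-\tfrac32\bar Z_i\bigr).
\end{equation}
Here $\bar Z_i=q_i/m_i$, and $q_i$ is the integer nearest to
$m_iZ_i$. Apart from the rounding, the map from $\gamma$ to $Z$ is a
classical all-pass filter. We have
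\begin{equation}\label{stab}
 |\mu_{i+1}|\le\tfrac12|\mu_i|+\tfrac32|\gamma_i|+1
\end{equation}
and
\begin{equation}\label{design}
 \mu_i=(2\sigma)^{i-1}\nu-\tfrac34\sum_{l<i}(2\sigma)^{i-l}\bar Z_l
 =X_ia,\qquad a=(1,\sigma,\nu,\sigma\nu)^\top .
\end{equation}
The row $X_i$ is obtained by collecting the even and odd powers of
$\sigma$. It depends only on $q_1,\ldots,q_{i-1}$.

Let $Q_\sigma$ be the law of $(Z_i)$ when $\nu\sim N(0,3)$. By
induction, given $Z_1,\ldots,Z_{i-1}$ we have
$\mu_i\sim N(\hat\mu_i,3)$ and $Z_i\sim N(\hat\mu_i,4)$, where
$$
 \hat\mu_1=0,\qquad
 \hat\mu_{i+1}=\sigma\bigl(\tfrac12\hat\mu_i
 +\tfrac32(Z_i-\bar Z_i)\bigr).
$$
So $|\hat\mu_i|\le2/m_i$ and $\sum\hat\mu_i^2\le4/m$. Consequently
both $Q_\sigma$ are equivalent to the law $Q$ of independent $N(0,4)$
variables, and they tend to $Q$ in variation as $m\to\infty$.

Solving (\ref{reg}) backwards and using (\ref{stab}), we find that
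$\nu$ is almost surely equal to
$\nu_\sigma=\frac34\sum_{l\ge0}(\sigma/2)^l\bar Z_{1+l}$. Put
$a_\sigma=(1,\sigma,\nu_\sigma,\sigma\nu_\sigma)^\top$. Then
$X_ia_\sigma=\frac34\sum_{l\ge0}(\sigma/2)^l\bar Z_{i+l}$. Since
$\bar Z_i-Z_i\to0$, the ergodic theorem gives, $Q$-almost surely,
\begin{equation}\label{dist}
 \frac1N\sum_{i\le N}\bigl(X_i(a_+-a_-)\bigr)^2\to
 \frac94\cdot4\sum_{l\ {\rm odd}}4^{-l}=\frac{12}5 .
\end{equation}

\step{Step 2. The function $f$.} Put $\kappa=\sqrt\Lambda$ and
$$
 L_i=1+\lceil6\ln m_i/\ln\kappa\rceil,\qquad T_1=0,\qquad
 T_{i+1}=T_i+L_i+1 .
$$
For $1\le t\le L_i$ let $c_{it}=\kappa^{L_i-t}/r_i$, where $r_i$ is
chosen so that $\sum_tc_{it}^2=1$. Then $r_i\ge m_i^6$.

Take a time $k=T_i+t$, $0\le t\le L_i$, and integers
$q_1,\ldots,q_{i-1}$ with $|q_l|\le m_l^2$. To these we attach a
{\it cell}, the closed interval of radius $m_i\kappa^t$ centred at
\begin{equation}\label{centre}
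 y_k=\kappa^k\Bigl(m^2+\sum_{l<i}\kappa^{-T_{l+1}}m_l^2q_l\Bigr).
\end{equation}
If $t=L_i$, we keep in the cell only those points $y_k+u$ for which
$|m_iu/r_i-q|\le\frac12-m_i^{-2}$ for some integer $q$ with
$|q|\le m_i^2$. With $e=(1,0,0,0)$, define on the cell
$$
 f(y_k+u)=\begin{cases}
 \kappa y_k\,e+c_{i1}X_i,&t=0,\\
 \kappa(y_k+u)\,e+c_{i,t+1}X_i,&0<t<L_i,\\
 (\kappa y_k+m_i^2q)\,e,&t=L_i .
 \end{cases}
$$
Put also $f=0$ on $(-\infty,0]$.

Within a cell, the first coordinate $f_1$ is $\kappa$-Lipschitz and
the others are constant. For $t=L_i$ this holds because points with
values $q\ne q'$ are at least $|q-q'|r_im_i^{-3}$ apart.

To compare different cells, note that $f(x)-\kappa xe$ is the sum of
$c_{i,t+1}X_i$ (absent for $t=L_i$) and a term bounded by $2\kappa$
times the radius. There are two cases.
\begin{itemize}
\item The times are equal, and the integers first differ at the index
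$l$. As $\kappa^{T_{j+1}-T_j}\ge m_j^6$, the centres are at least
$\frac12m_l^2\kappa^{k-T_{l+1}}\ge\frac14m^{i-l}m_i\kappa^t$ apart.
The rows $X_i$ differ by at most $3\cdot2^{i-l}m_i$.
\item The times differ, and the larger one is $k$. The sum in
(\ref{centre}) is at most 1 in modulus, so the centres are at least
$\frac12(1-\kappa^{-1})m^2\kappa^k$ apart. Both radii are
$O(m\kappa^k)$, and so are both rows, since $|X_i|\le2^im_i$. The
same estimates compare a cell with the origin.
\end{itemize}
In both cases the cells are disjoint, and the difference quotients of
$f(x)-\kappa xe$ between them are uniformly $O(1/m)$. Extend $f$ by
linear interpolation. Then $\li f_1\le\kappa+O(1/m)$, and the other
coordinates have Lipschitz constants $O(1/m)$. For large $m$ we get
$\li F\le\Lambda$ whenever $|\nu|\le1$.

Let $\pi$ be the law of $a$ when $\sigma$ is a fair sign and $\nu$ is
an independent $N(0,3)$ variable conditioned on $|\nu|\le1$. Let
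$\xi_0=m^2$.

\step{Step 3. The trajectory.} Drive (\ref{reg}) by
$\gamma_i=\sum_tc_{it}\epsilon_{T_i+t}$. Define $\xi^*_k=y_k+u_k$,
where $y_k$ is computed from the resulting $q_l$, $u_0=0$,
$u_{T_i}=\epsilon_{T_i}$ for $i>1$, and
$$
 u_{T_i+t}=\sum_{s=1}^t\kappa^{t-s}(c_{is}\mu_i+\epsilon_{T_i+s}),
 \qquad1\le t\le L_i .
$$
In particular $u_{T_i+L_i}=r_iZ_i$. Let $\Omega_0$ be the event that
$|q_i|\le m_i^2$ for all $i$ and every $\xi_k^*$ lies in its cell. By
induction, $\xi=\xi^*$ on $\Omega_0$.

Let $|\nu|\le1$ and let $m$ be large. By (\ref{stab}), $\Omega_0$
occurs if two conditions hold for every $i$. The first is that
$|\gamma_i|$ and all $|\epsilon_k|$, $T_i\le k<T_{i+1}$, are at most
$\sqrt{m_i}/4$. The second is that $m_iZ_i$ is not within $m_i^{-2}$
of a half-integer; it fails with probability at most $4m_i^{-2}$.
Hence $\pr_a(\Omega_0)\to1$ as $m\to\infty$, uniformly in
$|\nu|\le1$.

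The vector $(c_{is}\mu_i+\epsilon_{T_i+s})_s$ is $(c_{is}Z_i)_s$ plus
the part of the noise orthogonal to $(c_{is})_s$. So $\xi^*$ and
$\Omega_0$ are determined, in a way not involving $a$, by $(Z_i)$ and
by independent variables whose law does not involve $a$. Adjoin these
variables, and the randomization of the estimator, to $Q$ and
$Q_\sigma$. As $m\to\infty$, the $Q_+$-probability that
$|\nu_+|\le1$ and $|\nu_-|\le1$ tends to a positive limit. We can
therefore fix $m$ so that
$\Omega_1=\Omega_0\cap\{|\nu_+|\le1,|\nu_-|\le1\}$ has positive
probability under $Q_+$, and hence under $Q$ and $Q_-$.

\step{Step 4. Excitation.} Let $N$ be the largest $i$ with
$T_{i+1}\le n$. Then $N\sim n\ln\Lambda/(12\ln n)$. We work on
$\Omega_0$. Let $D$ be a unit vector with $\|D\|_{S_n}^2\le n$. We
have $f_1(\xi_{n-1})\ge\kappa^n$, while the other coordinates of
$f(\xi_{n-1})$ are $e^{o(n)}$. So $|D_1|\le\kappa^{-n+o(n)}$, and the
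contribution of $D_1$ up to time $n/2$ is exponentially small. With
$N'=\lfloor N/2\rfloor$ and $d_i=X_i(0,D_2,D_3,D_4)^\top$ this gives
$$
 \|D\|_{S_n}\ge\Bigl(\sum_{i\le N'}d_i^2\Bigr)^{1/2}-o(1).
$$
Formula (\ref{design}) for $i=N'-1,N'$ shows that
$|D_3|+|D_4|\le K|D_2|+o(1)$. Thus $|D_2|$ is bounded below by a
positive constant. The same formula gives
$d_{i+2}-4d_i=-\frac32D_2\bar Z_{i+1}$. By the law of large numbers,
$25\sum_{i\le N'}d_i^2\ge(9-o(1))D_2^2N'$. Hence, for some $c>0$, we
have $\liminf\lambda_{\min}(n)\ln n/n\ge c$ almost surely on
$\Omega_0$.

\step{Step 5. Conclusion.} Let $B_n(a)$ be the event in (\ref{low1})
or in (\ref{low2}). By Steps 1 and 3,
$$
 \int\pr_a(B_n(a))\,\pi({\rm d}a)\ge
 \frac12\sum_{\sigma=\pm1}Q_\sigma\bigl(B_n(a_\sigma)\cap\Omega_1\bigr).
$$
On $\Omega_1$ we have $|a_+-a_-|\ge2$ and, by (\ref{dist}),
$$
 \|a_+-a_-\|_{S_n}^2\ge\sum_{i\le N}\bigl(X_i(a_+-a_-)\bigr)^2
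 \sim\frac{\ln\Lambda}5\,\frac n{\ln n}.
$$
By the triangle inequality and Step 4, on $\Omega_1$ at least one of
$B_n(a_+)$ and $B_n(a_-)$ eventually occurs. So the lower limit of
the integral is at least $\frac12(Q_+\wedge Q_-)(\Omega_1)>0$. It
remains to decrease $c$ if necessary. \eop

\head{Corollary 2.} For no finite $M$ can the event in Corollary 1 be
replaced by $\liminf\lambda_{\min}(n)\ln n/n\ge M$, whatever
estimator is used.

\step{Proof.} Multiplying $f$ by a constant and dividing $a$ by it
leaves the process unchanged and turns the bound $c$ on the
eigenvalue in (\ref{low2}) into $M$. Consistency on this event for
every $a$ would contradict (\ref{low2}), by dominated convergence.
\eop

\sect{3. An extension}

Now let $\xi_k=F(\xi_{k-1})+\epsilon_k$, with the same noise, where
$F$ belongs to a known class ${\cal F}$ of maps $\R^d\to\R^d$. The
class has {\it finite pseudo-dimension} if the subgraphs of the
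coordinates of its members form a Vapnik--Chervonenkis class. By
Sauer's lemma, these subgraphs then cut out at most $N^K$ subsets of
any $N\ge2$ points. Networks of a fixed architecture with piecewise
linear activations are an example [13]. They are uniformly Lipschitz
if their weights are bounded.

\head{Theorem 3.} {\it Let ${\cal F}$ have finite pseudo-dimension
and consist of $\Lambda$-Lipschitz maps, $\Lambda>1$. There is an
estimator $\check F_n\in{\cal F}$ such that, for every
$F\in{\cal F}$, almost surely
$$
 \limsup_{n\to\infty}\frac{\ln\ln n}{n}
 \sum_{k<n}|\check F_n(\xi_k)-F(\xi_k)|^2\le32\,d\ln\Lambda .
$$}

\step{Proof.} Put $H_G(x)=\frac12\sum|x_k-G(x_{k-1})|^2$,
$R=(\ln n)^{1/4}$ and $\tau=1/\lceil e^{\sqrt{\ln n}}\rceil$. The
grid ${\cal V}=\{v\in\tau\mathbb Z^d:|v|\le R\}$ has $n^{o(1)}$
points. For $\alpha=(k,v,v')$, with $1\le k<n$ and $v,v'\in{\cal V}$,
let $\Delta_\alpha(G)$ be the increment of $H_G(\xi)$ when $\xi_k$
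and $\xi_{k+1}$ are shifted by $v$ and $v'$. Denote
\begin{gather*}
 t_\alpha(G)=\tanh(\Delta_\alpha(G)/2),\qquad
 \Phi(G)=\sum_\alpha(1-t_\alpha(G))^2,\\
 {\cal F}'=\{G\in{\cal F}:H_G(\xi)<dn\},\qquad
 {\cal F}''=\{G\in{\cal F}':\Phi(G)<\inf_{{\cal F}'}\Phi+2n^{2/3}\}.
\end{gather*}
Let $\check F_n$ minimize $H_G(\xi)$ over ${\cal F}''$ to within 1;
it is arbitrary if ${\cal F}''$ is empty. A measurable choice can be
made from a countable subclass that is dense for locally uniform
convergence.

\step{Step 1. The criterion $\Phi$.} We have
$$
 \Phi(G)-\Phi(F)=\sum_\alpha(t_\alpha(G)-t_\alpha(F))^2
 -2\sum_\alpha(1-t_\alpha(F))(t_\alpha(G)-t_\alpha(F)).
$$
Replacing $(v,v')$ by $s_k(v,v')$, with auxiliary fair signs $s_k$,
only permutes the terms. Fix $v$, $v'$ and $k\bmod3$. By Lemma 1, the
corresponding part of the last sum is
$\sum_k(s_k-\E(s_k|{\cal G}))\beta_k(G)$, where
$$
 \beta_k(G)=\tanh(\delta_{\{k,k+1\}}(H_G)/2)
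 -\tanh(\delta_{\{k,k+1\}}(H_F)/2).
$$
These coefficients depend on $G$ through its values at $O(n)$ points.
The points are ${\cal G}$-measurable, and each is within $R$ of a
coordinate $y_j$. For $G\in{\cal F}'$ the value at such a point is
within $n$ of $y_{j+1}$.

Consider all $G\in{\cal F}$ with the latter property, which is
${\cal G}$-measurable. Sauer's lemma provides $n^K$ of them that
approximate the values of any other to within $n^{-3}$, and so its
coefficients $\beta_k$ to within $Kn^{-2}$. By Hoeffding's
inequality, the part under study is at most $n^{3/5}$ in modulus for
all $G\in{\cal F}'$, outside an event of probability
$n^K\exp(-n^{1/5}/K)$. There are $n^{o(1)}$ parts. So eventually
$F\in{\cal F}''$ and
$\sum_\alpha(t_\alpha(\check F_n)-t_\alpha(F))^2\le3n^{2/3}$.

\step{Step 2. A backward equation for the error.} Eventually
$\max_{k\le n}|\epsilon_k|\le K\sqrt{\ln n}$, so
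$\max_\alpha|\Delta_\alpha(F)|=o(\ln n)$. Put
$z_\alpha=\Delta_\alpha(\check F_n)-\Delta_\alpha(F)$. If
$|z_\alpha|>\tau$, then
$|t_\alpha(\check F_n)-t_\alpha(F)|\ge n^{-o(1)}$. Call $k$ {\it
good} if $|z_{k,v,v'}|\le\tau$ for all $v,v'$. By Step 1, all but
$n^{2/3+o(1)}$ indices are good.

Let $h=\check F_n-F$ and $h_k=h(\xi_{k-1})$. Then
\begin{equation}\label{diff}
 (H_{\check F_n}-H_F)(x)=\sum_j\Bigl(\tfrac12|h(x_{j-1})|^2
 -h(x_{j-1})^\top(x_j-F(x_{j-1}))\Bigr).
\end{equation}
It follows that
$z_{k,v,v'}-z_{k,v,0}-z_{k,0,v'}=-(h(\xi_k+v)-h_{k+1})^\top v'$. Let
$k$ be good. Taking the basis vectors $e_i$ for $v'$, we get
$|h(\xi_k+v)-h_{k+1}|\le K\tau$. Substituting this in $z_{k,v,0}$, we
obtain
\begin{equation}\label{adj}
 \bigl|h_{k+1}^\top(F(\xi_k+v)-F(\xi_k))-h_k^\top v\bigr|
 \le K\tau(\ln n+|h_k|+|h_{k+1}|).
\end{equation}
This holds for $v\in{\cal V}$ and hence, by the Lipschitz condition,
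for all $|v|\le R$.

\step{Step 3. Blocks.} Let $L=\lfloor\ln R/(2\ln\Lambda)\rfloor$, and
cut $\{1,\ldots,n\}$ into blocks $t<k\le t+L$. Call a block good if
it is not the last one, its indices are good, and
$|\epsilon_k|\le R^{1/4}$ on it. The sum of $|\epsilon_k|^2$ over the
other blocks is eventually $o(n/L)$. Indeed, the last block and those
with a bad index give $n^{2/3+o(1)}$. The blocks with large noise
give a sum of independent terms with means $o(1)$, and by
Burkholder's inequality this sum is eventually within $n^{2/3}$ of
its mean.

For each block put $x_t=\xi_t$ and $x_{k+1}=F(x_k)$. Let $M_k$ be the
matrix with columns $F(x_k+e_i)-F(x_k)$. On a good block
$|\xi_k-x_k|\le L\Lambda^LR^{1/4}\le R-1$. Apply (\ref{adj}) with
$v=x_k+e_i-\xi_k$ and with $v=x_k-\xi_k$, and subtract. This bounds
$|M_k^\top h_{k+1}-h_k|$ by a constant times the right-hand side of
(\ref{adj}).

The norm of $M_k$ is at most $\sqrt d\Lambda$, and
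$(\sqrt d\Lambda)^L$ is at most a power of $\ln n$. So the block
vector ${\bf h}=(h_k)_{t<k\le t+L}$ is within
$\sqrt\tau(1+|{\bf h}|)$ of the space of solutions of
$$
 b_k=M_k^\top b_{k+1},\qquad t<k<t+L .
$$
This space has dimension $d$ and is determined by $\xi_t$. As in
Theorem 1, the squared projections of the noise on these spaces
eventually sum to at most $(1+o(1))dn/L$.

Let $E^2=\sum|h_k|^2$. It is $O(n)$, because
$F,\check F_n\in{\cal F}'$. Since
$H_{\check F_n}(\xi)\le H_F(\xi)+1$, formula (\ref{diff}) gives
$$
 E^2\le2\sum h_k^\top\epsilon_k+2
 \le(2+o(1))E\sqrt{dn/L}+O(n\sqrt\tau).
$$
Thus $E^2\le(4+o(1))dn/L$, and $L\sim\ln\ln n/(8\ln\Lambda)$. \eop

\head{Remark.} We do not prove that this rate is optimal. Theorem 2
shows only that $\ln\ln n$ cannot be replaced by a factor growing
faster than $\ln n$.

\sect{4. Two examples}

Both examples rest on the representation of an explosive process
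through its future noise, which was used for the LSE in [3, 4].

\subs{Discrete time}

Corollary 1 fails for every estimator if the noise variance is
unknown. Let $\xi_0=0$ and $f(x)=(x,\ x\sin(2\pi\log_2|x|))$, with
$f(0)=0$. This function is Lipschitz, and $f(2x)=2f(x)$. For
$a=(2,0)^\top$ and unit variance,
$$
 \xi_k=2^kZ+\zeta_k,\qquad
 \zeta_k=-\sum_{j\ge1}2^{-j}\epsilon_{k+j},\qquad Z=-\zeta_0 .
$$
The Gaussian sequence $\zeta$ has covariances $2^{-|j|}/3$. So, given
$Z=z$, it is an autoregression with coefficient $1/2$ and noise
variance $1/4$. Moreover,
$$
 f(\xi_k)=2^kf(z)+\zeta_kf'(z)+O(2^{-k}\zeta_k^2).
$$
For almost every $z$ the rows $f(z)$ and $f'(z)$ are linearly
independent. Together with $\zeta_k-2\zeta_{k-1}=\epsilon_k$, this
gives persistent excitation, as in Step 4 of the proof of Theorem 2.

Define $a(z)\ne a$ by $f(z)a(z)=2z$ and $f'(z)a(z)=1/2$. Given $Z=z$
and the past, the mean of $\xi_k$ differs from $f(\xi_{k-1})a(z)$ by
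an almost surely square summable sequence. For conditionally Gaussian
sequences with a common constant variance this implies absolute
continuity [14, Ch.~VII, \S6]. Hence the law of $\xi$ given $Z=z$ is
absolutely continuous with respect to the law of (\ref{model}) with
parameter $a(z)$ and variance $1/4$. An estimator consistent under
persistent excitation for both variances would converge both to $a$
and to $a(Z)$, which is impossible.

\subs{Continuous time}

Here knowledge of the noise does not help. Let
${\rm d}\xi=A\xi\,{\rm d}t+{\rm d}\eta$ and $\xi(0)=0$, where $\eta$
is a standard Wiener process in $\R^2$. For $A=I$ the process
$\xi(t+1)-e\,\xi(t)$ is stationary, ergodic and nondegenerate, so
excitation is persistent. Also $\xi(t)=e^tZ+\zeta(t)$, where, given
$Z=z$, the process $\zeta$ solves
${\rm d}\zeta=-\zeta\,{\rm d}t+{\rm d}\eta'$, $\zeta(0)=-z$, with a
standard Wiener process $\eta'$.

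For $A_u=2uu^\top-I$, $|u|=1$, the same description holds, with $Z$
Gaussian on the line $\R u$. If $u$ is uniform on the circle, $Z$ has
a positive density in the plane. So the law for $A=I$ is equivalent
to the mixture of the laws for the $A_u$. Each $A_u$ is at distance 2
from $I$. Therefore no estimator is consistent under persistent
excitation for all $A$.

\sect{Bibliography}

{\small
\begin{enumerate}
\item Ivanenko D., {\it Asymptotically optimal estimator of the
parameter of semi-linear autoregression,} Theory of Stochastic
Processes {\bf 12(28)} No 3--4 (2006).

\item Lai T. L., Wei C. Z., {\it Least squares estimates in
stochastic regression models with applications to identification and
control of dynamic systems,} Ann. Statist. {\bf 10} (1982), 154--166.

\item Nielsen B., {\it Singular vector autoregressions with
deterministic terms: strong consistency and lag order determination,}
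Nuffield College working paper, Oxford (2008).

\item Phillips P. C. B., Magdalinos T., {\it Inconsistent VAR
regression with common explosive roots,} Econometric Theory {\bf 29}
(2013), 808--837.

\item Sarkar T., Rakhlin A., {\it Near optimal finite time
identification of arbitrary linear dynamical systems,} Proc. ICML
(2019), arXiv:1812.01251.

\item Sternby J., {\it On consistency for the method of least squares
using martingale theory,} IEEE Trans. Automat. Control {\bf 22}
(1977), 346--352.

\item Liu Z., Li C., {\it Asymptotic behavior of least squares
estimator for nonlinear autoregressive models,} arXiv preprint
(2019).

\item Ziemann I., Tu S., {\it Learning with little mixing,} Adv.
Neural Inf. Process. Syst. {\bf 35} (2022).

\item Besag J., {\it Spatial interaction and the statistical analysis
of lattice systems,} J. Roy. Statist. Soc. B {\bf 36} (1974),
192--236.

\item Ceylan C., Gutmann M. U., {\it Conditional noise-contrastive
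estimation of unnormalised models,} Proc. ICML (2018).

\item Hyv\"arinen A., {\it Estimation of non-normalized statistical
models by score matching,} J. Mach. Learn. Res. {\bf 6} (2005),
695--709.

\item Boucheron S., Lugosi G., Massart P., {\it Concentration
inequalities,} Oxford University Press, Oxford (2013).

\item Anthony M., Bartlett P. L., {\it Neural network learning:
theoretical foundations,} Cambridge University Press, Cambridge
(1999).

\item Shiryaev A. N., {\it Probability,} 2nd ed., Springer, New York
(1996).
\end{enumerate}}

\end{document}
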